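# Empirical MSE Minimization with Any Number of Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A scalar parameter can be estimated by one consistent estimator and by $K$ others that may be biased. We study their weighted sum with the lowest estimated mean-squared error (MSE). Gains and losses of asymptotic MSE are measured relative to the consistent estimator, as fractions of the variance reduction available when no estimator is biased. For $K=1$, the maximum gain is known to be 0.53 and the maximum loss 0.25. We show that the loss never exceeds 0.265, whatever the number of estimators, their covariances, their biases and the convex constraints on the weights. For conic constraints we find the best possible bound, about 0.257. If the weights are nonnegative and one of the estimators is efficient, the maximum gain is at least a constant close to 0.267, which is also best possible. The combined estimator then dominates the consistent one in the minimax-regret sense for every $K$.

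## 1 Introduction

A researcher interested in a scalar parameter $\beta_0$ often has one estimator that she trusts, and several more precise ones that rest on doubtful assumptions. When there is a single doubtful estimator, de Chaisemartin and D'Haultfœuille (2020) recommend the weighted sum of the two that minimizes the estimated MSE. Their argument is one of minimax regret: relative to the consistent estimator, this combination can gain more than it can lose. We ask whether the argument survives when there are $K$ doubtful estimators.

Two examples illustrate the question. In a linear regression, the coefficient of interest may be estimated with all the controls or with several shorter lists of controls. In an instrumental variable model, one may use only a credible instrument, or add some of a list of suspect ones. In both cases the weights are optimized against $K$ noisy estimates of bias. One may fear that the optimization fits this noise, so that the worst-case MSE deteriorates as $K$ grows.

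Our first result is that it hardly deteriorates at all. Let $\tau^2$ be the variance reduction achieved by the best linear combination when no estimator is biased. With $K=1$ and a free weight, the maximum loss is about $0.25\tau^2$. We show that for every $K$ and every closed convex set of weights containing zero, it is at most $0.265\tau^2$. If the set is a cone, it is at most $L\tau^2$, for an explicit constant $L\simeq0.257$ that cannot be improved.

Our second result concerns nonnegative weights, when one of the $K$ estimators is efficient. The maximum gain is then at least $G\tau^2$, with $G\simeq 0.267$. Hence minimax-regret dominance holds for every $K$. It holds narrowly, since the maximum gain can be arbitrarily close to $G\tau^2$, about half of its value for $K=1$.

For $K=1$, the estimator reduces in the limit to the shrinkage rule of Thompson (1968), whose risk has been computed by, among others, Magnus (2002) and Hjort (2026). Oberst et al. (2022) bound the worst-case MSE of the same two-estimator combination. Armstrong, Kline and Sun (2025) construct different, adaptive combinations, and show that risk-limited versions of them also gain more than they lose. With many estimators, minimizing an estimate of the MSE of a scalar is a standard form of model averaging: see Hjort and Claeskens (2003), Liu (2015) and Charkhi, Claeskens and Hansen (2016). Some versions subtract a correction from the estimated squared bias, and we consider the version that does not. With convex weights, it is also, up to a linearization, the fixed-$N$ unit averaging estimator of Brownlees and Morozov (2022). These papers derive limit distributions and assess risk by simulation. Hansen (2014) and Cheng, Liao and Shi (2019) obtain uniform risk guarantees for averaging estimators, but they rely on the Stein effect, which requires a vector of parameters.

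We know of no earlier sharp bound on the risk of this estimator for a general $K$, nor of an extension of the minimax-regret comparison beyond $K=1$. Our proof conditions on all but one direction of the data, which turns the worst case into a one-dimensional control problem. One step uses the Green's theorem method of Miele (1962). Numerical integration is used only to evaluate a few explicit one-dimensional integrals, listed in Lemma 4.4.

Section 2 gives the framework and the two theorems. Section 3 covers collinear estimators and examines the role of the assumptions. All proofs are in Section 4.

## 2 Set up and main results

From a sample of size $n$, we compute an estimator $\widehat\beta_C$ of $\beta_0$, and estimators $\widehat\beta_1,\dots,\widehat\beta_K$ of numbers $\beta_1,\dots,\beta_K$ that may differ from $\beta_0$.

**Assumption 1** (Set-up)

1. $\sqrt n(\widehat\beta_C-\beta_0,\widehat\beta_1-\beta_1,\dots,\widehat\beta_K-\beta_K)\xrightarrow{d}(V_C,V_1,\dots,V_K)\sim\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite.
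2. A positive definite estimator $\widehat\Sigma\xrightarrow{p}\Sigma$ is available.

Let
$$\sigma_C^2=\operatorname{Var}(V_C),\qquad \sigma_E^2=\min_{p\in\mathbb R^K}\operatorname{Var}\Big(V_C+\sum_kp_k(V_k-V_C)\Big),\qquad \tau^2=\sigma_C^2-\sigma_E^2 .$$
We leave aside the trivial case $\tau=0$. Let $\mathcal P\subset\mathbb R^K$ be a closed convex set containing $0$. The main examples are $\mathbb R^K$, $\mathbb R^K_+$, and the simplex $\mathcal P_S=\{p\in\mathbb R_+^K:\sum_kp_k\le1\}$, which yields the convex combinations of the $K+1$ estimators.

**Definition 2.1** (The combined estimator) Let $\widehat d=(\widehat\beta_k-\widehat\beta_C)_{1\le k\le K}$. Then $\widehat\beta_{MSE}=\widehat\beta_C+\widehat p^{\,\top}\widehat d$, where
$$\widehat p=\arg\min_{p\in\mathcal P}\ (p^\top\widehat d\,)^2+\widehat{\operatorname{Var}}(\widehat\beta_C+p^\top\widehat d\,),$$
and the variance is estimated from $\widehat\Sigma/n$.

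Let $\phi$ and $\Phi$ be the standard normal density and cdf. Our constants are
$$L=\sup_{g\in\mathbb R}\Delta_+(g),\qquad G=-\inf_{g\in\mathbb R}\Delta_+(g),\qquad\text{where }\ \Delta_+(g)=\int_0^\infty\frac{3x^2-2}{(1+x^2)^2}\,\phi(x-g)\,dx .$$
Numerically, $L\simeq0.2570$ and $G\simeq0.2668$. As in de Chaisemartin and D'Haultfœuille (2020), asymptotic MSE means the MSE of the limit distribution.

**Theorem 2.2** (Maximum loss) *Suppose that Assumption 1 holds and that $\beta_k=\beta_0+h_k/\sqrt n$ for some $h\in\mathbb R^K$. Then $\sqrt n(\widehat\beta_{MSE}-\beta_0)\xrightarrow{d}U_h$, and:*

1. *If $\mathcal P$ is a cone, $E(U_h^2)-\sigma_C^2\le L\tau^2$.*
2. *For every $\mathcal P$, $E(U_h^2)-\sigma_C^2\le0.265\,\tau^2$.*

Since $\tau^2\le\sigma_C^2$, the asymptotic root-MSE of $\widehat\beta_{MSE}$ never exceeds that of $\widehat\beta_C$ by more than 12.5%. This requires no structure on $\Sigma$.

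To compare losses with gains, we require one of the estimators to be efficient, as in the case $K=1$.

**Assumption 2** (An efficient estimator and nonnegative weights)

1. $K\ge2$, and $\operatorname{cov}(V_1,V_C)=\operatorname{cov}(V_1,V_k)=\operatorname{Var}(V_1)$ for all $k$.
2. $\mathcal P_S\subset\mathcal P\subset\mathbb R_+^K$.

Point 1 is equivalent to $K\geq 2$ and $\operatorname{Var}(V_1)=\sigma_E^2$. In our examples, $\widehat\beta_1$ is the shortest of the nested regressions under homoskedasticity, or efficient GMM with all the instruments.

**Theorem 2.3** (Minimax-regret dominance) *Suppose that Assumptions 1 and 2 hold.*

1. *If $\beta_0,\dots,\beta_K$ do not depend on $n$ and $\beta_k\ne\beta_0$ for all $k\geq 1$, then $\sqrt n(\widehat\beta_{MSE}-\beta_0)\xrightarrow{d}\mathcal N(0,\sigma_C^2)$.*
2. *If $h_1=0$, then $E(U_h^2)<\sigma_C^2$, whatever $h_2,\dots,h_K$.*
3. *We have*
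$$L\tau^2\le\sup_{h\in\mathbb R^K}\big[E(U_h^2)-\sigma_C^2\big]\le0.265\,\tau^2<G\tau^2\le\sup_{h\in\mathbb R^K}\big[\sigma_C^2-E(U_h^2)\big].$$
*If $\mathcal P=\mathbb R_+^K$, the first inequality is an equality.*

By Point 1, combining costs nothing when all the doubtful estimators are far from $\beta_0$. By Point 2, it helps whenever the efficient estimator is valid, however large the local biases of the others. Point 3 is the dominance over $\widehat\beta_C$. Dominance over each $\widehat\beta_k$ follows from Theorem 2.2, because the asymptotic MSE of $\widehat\beta_k$ is unbounded in $h$.

With $\mathcal P=\mathbb R_+^K$, the maximum loss is exactly $L\tau^2$ for every $K\ge2$ and every $\Sigma$ satisfying Assumption 2. The second doubtful estimator thus raises the maximum loss by about $0.005\tau^2$, and further ones do not raise it at all. For the simplex, we locate the maximum loss between $L\tau^2$ and $0.265\tau^2$ but do not determine it exactly.

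## 3 Extensions

### 3.1 Collinear estimators

When one averages over all subsets of a list of controls, $\Sigma$ is typically singular. The bound on the loss still holds.

**Proposition 3.1** *Suppose that Assumption 1 holds with $\Sigma$ and $\widehat\Sigma$ only positive semidefinite, and that $\mathcal P$ is compact. Then $\widehat\beta_{MSE}$ does not depend on the minimizer chosen in Definition 2.1, and the convergence and Point 2 of Theorem 2.2 remain valid.*

In such models $h$ is usually confined to a subspace. We make no claim about the maximum gain in that case.

### 3.2 Sharpness and the role of Assumption 2

**Proposition 3.2**

1. *For every $\eta>0$, there are $K$ and $\Sigma$ satisfying Assumptions 1 and 2 with $\mathcal P=\mathcal P_S$, such that $\sup_h[\sigma_C^2-E(U_h^2)]\le(G+\eta)\tau^2$.*
2. *Under Assumption 1, if $\mathcal P=\mathbb R^K$ and $K\ge3$, then $\sup_h[\sigma_C^2-E(U_h^2)]\le2\tau^2/(K-2)$.*
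3. *If no estimator is efficient, the maximum loss can exceed the maximum gain, even with $K=1$ and $\mathcal P=\mathcal P_S$.*

Point 1 shows that the narrow margin in Theorem 2.3 is a property of the estimator. Point 2 shows that the sign restrictions are what keeps the maximum gain away from zero as $K$ grows. Point 3 shows that the efficiency condition cannot simply be dropped.

## 4 Proofs

We start with four lemmas. Let $\mathcal C\subset\mathbb R^K$ be a closed convex set containing $0$, let $c$ be a unit vector, and let $y\in\mathbb R^K$. For $t\in\mathbb R$, let $P(t)$ minimize
$$\{P^\top(y+tc)\}^2+|P-c|^2\tag{4.1}$$
over $P\in\mathcal C$, and write the minimum as $1-w(t)$. Define
$$f(t)=P(t)^\top(y+tc),\qquad a(t)=c^\top P(t),\qquad I=\{t:f(t)>0\},$$
$$J(f)=\int_{\mathbb R}\{f(t)^2-2tf(t)\}\,\phi(t)\,dt .$$
Set $\alpha=1$ if $\mathcal C$ is a cone and $\alpha=2$ otherwise.

Let $T(x)=x/(1+x^2)$, $T_+=\max(T,0)$, and $M(x)=\int_0^xT^\alpha$. The function $T$ increases on $[0,1]$ and decreases on $[1,\infty)$, and $T'(x)=-T(x)^2(1-x^{-2})$. Let
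$$S(x)=T(x)^2-2T'(x)=\frac{3x^2-2}{(1+x^2)^2}.$$
Integration by parts gives $J(T_+(\cdot+g))=\Delta_+(g)$.

We will compare $f$ with a translate of $T_+$. The first lemma limits how long $f$ can stay large, and the second limits how fast it can decrease.

**Lemma 4.1**

1. *The map $t\mapsto(P(t),f(t))$ is 1-Lipschitz, and $|f|\le1/2$. If $s\in I$ and $t>s$, then $t\in I$.*
2. *On $I$, the function $D=(1/w-1)^{1/2}$ is positive and continuously differentiable, with*
$$f\le T(D),\qquad \{f/T(D)\}^\alpha\le D'\le1 .$$

**Proof:** The first-order condition for (4.1) is
$$\{c-P-f\cdot(y+tc)\}^\top(Q-P)\le0\quad\text{for all }Q\in\mathcal C.\tag{4.2}$$
Taking $Q=0$ gives
$$|P|^2+f^2\le a.\tag{4.3}$$
For a cone we may also take $Q=2P$, so (4.3) is then an equality. By (4.3), $f^2\le a(1-a)$. Hence $|f|\le1/2$ and $a^2+f^2\le1$.

Write (4.2) at $t$ with $Q=P(s)$ and at $s$ with $Q=P(t)$, and add. This yields
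$$|P(t)-P(s)|^2+\{f(t)-f(s)\}^2\le(t-s)\{a(s)f(t)-a(t)f(s)\}.\tag{4.4}$$
The last brace equals $a(s)\{f(t)-f(s)\}-f(s)\{a(t)-a(s)\}$, so the Cauchy–Schwarz inequality gives the Lipschitz property.

Suppose $f(s)>0$, so that $a(s)>0$. Then $P(t)\ne0$ for every $t$, since otherwise (4.2) with $Q=P(s)$ would give $a(s)\le0$. Thus $a(t)>0$ by (4.3), and (4.4) gives $f(t)>0$ for $t>s$.

For Point 2, note that $w=2a-|P|^2-f^2\ge a$, with equality for a cone. On $I$ we have $w\geq a>0$ and $1-w\ge f^2>0$. Also $T(D)=wD$, and
$$f^2\le2a-w-a^2\le a^2/w-a^2=a^2D^2 .$$
Hence $f\le aD\le T(D)$. The envelope theorem gives $w'=-2af$, so
$$D'=\frac aw\cdot\frac f{T(D)} .$$
Finally, $f/T(D)\le a/w\le1$, and $a/w=1$ for a cone. ∎

Let $\varepsilon(x)=0$ if $\alpha=1$, and $\varepsilon(x)=(x-3)_+/360$ if $\alpha=2$. For $t\in I$, define $x(t)$ as the unique number in $[1,\infty)$ such that
$$f(t)=T(x(t))-\varepsilon(x(t)).$$
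If $\alpha=2$, then $x(t)<21$, because $T(21)<1/21<\varepsilon(21)$.

**Lemma 4.2** *For $s<t$ in $I$,*
$$x(t)-x(s)\le t-s\qquad\text{and}\qquad M(x(t))-M(x(s))\le\int_s^tf^\alpha .$$

**Proof:** Let $\xi\in(0,1]$ solve $T(\xi)=f$, and let $\kappa=-f'/f^2$. We first show that, almost everywhere on $I$,
$$\kappa\le1-\xi^2\ \text{ if $\alpha=1$ or $f\ge\tfrac3{10}$},\qquad\quad\kappa\le\tfrac54-\tfrac65f\ \text{ otherwise}.\tag{4.5}$$

*Cones.* Write $P=\lambda Q$ with $c^\top Q=1$, and minimize (4.1) over $\lambda\geq 0$. This gives
$$D(t)=\inf\Big\{\big(|Q-c|^2+(Q^\top y+t)^2\big)^{1/2}:\ Q\in\mathcal C,\ c^\top Q=1\Big\},$$
so $D$ is convex. Since $f=T(D)D'$, we obtain $f'\ge T'(D)D'^2=-f^2(1-D^{-2})$. Moreover, $T(D)\ge T(\xi)$ implies $D\le1/\xi$. This proves (4.5) for cones.

*General convex sets.* At a point where $(P,f)$ is differentiable, (4.4) gives
$$|P'|^2+f'^2\le af'-f\,c^\top P'.$$
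Differentiating $1-w=f^2+|P-c|^2$ gives $(c-P)^\top P'=f(f'-a)$. Let $Y=c+2P'/f$ and $m=a+\kappa f^2$. These two relations and (4.3) become
$$|Y|^2\le1-4\kappa m,\qquad(c-P)^\top Y=1-a-2m,\qquad|c-P|^2\le1-a-f^2 .$$
Expanding $|Y+(\nu-1)(c-P)|^2\ge0$, we find that for every real $\nu$,
$$a\,(4\kappa-5+4\nu+\nu^2)+f^2(2\kappa-1+\nu)^2\le\nu^2 .\tag{4.6}$$

Suppose that $f\ge3/10$, that is $\xi\ge1/3$, and that $\kappa>1-\xi^2$. Take $\nu=3\xi^2$. The first parenthesis in (4.6) exceeds $(9\xi^2-1)(1+\xi^2)\ge0$, and the second exceeds $1+\xi^2$. Also, $a(1-a)\ge f^2$ implies $a\ge\xi^2/(1+\xi^2)$. The left side of (4.6) therefore exceeds $\xi^2(9\xi^2-1)+\xi^2=\nu^2$, a contradiction.

Suppose that $f<3/10$ and $\kappa>\frac54-\frac65f$. Take $\nu\in(0,1/3)$ with $\nu+\nu^2/4=\frac65f$. The first parenthesis in (4.6) is positive, and
$$f\,(2\kappa-1+\nu)>\tfrac56\nu\big(1+\tfrac\nu4\big)\big(\tfrac32-\nu-\tfrac{\nu^2}2\big)=\tfrac56\nu\big(\tfrac32-\tfrac58\nu-\tfrac34\nu^2-\tfrac18\nu^3\big)\ge\tfrac56\cdot\tfrac{65}{54}\,\nu>\nu .$$
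This again contradicts (4.6), so (4.5) holds.

*From $f$ to $x$.* The function $x$ is continuous, and locally Lipschitz on $\{x>1\}$. We claim that almost everywhere on that set,
$$x'\le\{f/T(x)\}^\alpha\le1.\tag{4.7}$$
If $\alpha=1$ or $x<3$, then $f=T(x)$ and $\xi=1/x$, and (4.5) says exactly that $x'\le1$. On $\{x=3\}$, $x'=0$ almost everywhere.

Now let $\alpha=2$ and $x>3$, and write $T=T(x)$. By (4.5),
$$\{T^2(1-x^{-2})+\tfrac1{360}\}\,x'\le f^2\big(\tfrac54-\tfrac65f\big).$$
It is thus enough to check that
$$T^2\big(\tfrac14-\tfrac65T+x^{-2}\big)+\tfrac65T^2\varepsilon(x)\le\tfrac1{360}.$$
Since $xT\ge9/10$, the first term is at most $T^2(\frac14-\frac65T+\frac54T^2)$. On $[0,3/10]$ this polynomial is largest at $T=(18-\sqrt{74})/50$, where it equals $0.00242\ldots<1/400$. The second term is at most $1/3600$, because $T^2(x-3)\le(x-3)/x^2\le1/12$. As $1/400+1/3600=1/360$, (4.7) follows.

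If $x(t)=1$, the lemma is trivial. Otherwise, integrate (4.7) up to $t$, starting from the last point of $[s,t]$ at which $x=1$, or from $s$ if there is none. ∎

For $g\ge3/2$, define
$$B(g)=\int_0^1\Big[T'(s)-T(s)^2-T(s)\Big(g-s-\frac1{g-s}\Big)\Big]_+\phi(g-s)\,ds,$$
$$R(g)=\frac1{180}\int_0^\infty t\,\min\{(t+g-3)_+,18\}\,\phi(t)\,dt .$$

**Lemma 4.3** *Suppose $J(f)>0$.*

1. *If $\alpha=1$, then $J(f)\le\Delta_+(g)$ for some $g$.*
2. *If $\alpha=2$, then $J(f)\le\Delta_+(g)+B(g)+R(g)$ for some $g\ge3/2$.*

**Proof:** Replacing $y$ by $-y$ replaces $f(t)$ by $-f(-t)$ and leaves $J$ unchanged. So we may assume $f(0)\ge0$. By the same symmetry and Lemma 4.1, $f(t)<0$ is possible only for $t<0$, and then $|f(t)|\le|t|$. The integrand of $J$ is nonpositive at such points, so $J(f)\le J(f_+)$. If $f(0)=0$, then $0\le f_+(t)\le t_+$ and $J(f_+)\le0$. Hence $f(0)>0$, and $[0,\infty)\subset I$.

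*Step 1: an upper bound on $f_+$ for $t\le0$.* For $t\in I$ with $t\le0$, define $u(t)$ by
$$M(u(t))=\max\Big\{M(D(t)),\ M(x(0))-\int_t^0f^\alpha\Big\}.$$
By Lemma 4.2, the second term is at most $M(x(t))$. So $u$ is well defined and $D\le u\le\max(D,x)$. Both $T(D)$ and $T(x)$ are at least $f$, and $T$ is unimodal on $[0,\infty)$. Therefore $f\le T(u)$.

Almost everywhere, either $u=D$ and $u'=D'$, or $T(u)^\alpha u'=f^\alpha$. In both cases $\{f/T(u)\}^\alpha\le u'\le1$. Extend $u$ continuously by a constant to the left of $I$. Then, almost everywhere on $(-\infty,0]$,
$$u\ge0,\qquad0\le u'\le1,\qquad f_+\le T(u)\,(u')^{1/\alpha},$$
and $u(0)\ge x(0)\ge1$.

For $s\ge0$ and $t\le0$, let
$$A_1(s,t)=T(s)\{T(s)-(3-\alpha)t\}\phi(t),\qquad A_2(s,t)=-(\alpha-1)\,t\,T(s)\phi(t).$$
Use $u'^2\le u'$ if $\alpha=1$, and $2\sqrt{u'}\le1+u'$ if $\alpha=2$. We obtain
$$(f_+^2-2tf_+)\,\phi\le A_1(u,t)\,u'+A_2(u,t).\tag{4.8}$$
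Note also that $A_1+A_2=(T^2-2tT)\phi$.

*Step 2: the sign of $\Gamma=\partial_tA_1-\partial_sA_2$.* For $s,r>0$, differentiation gives
$$\Gamma(s,-r)=(3-\alpha)\,T(s)\,r\phi(r)\Big\{r-\frac1r+b(s)\Big\},\tag{4.9}$$
where
$$b(s)=\frac{T(s)}2\ \text{ if }\alpha=1,\qquad b(s)=T(s)-\frac{T'(s)}{T(s)}=3T(s)-\frac1s\ \text{ if }\alpha=2 .$$
Let $\rho(s)>0$ solve $1/\rho-\rho=b(s)$, and let $\gamma(s)=s+\rho(s)$. Then $\Gamma(s,t)$ has the sign of $s-t-\gamma(s)$.

We have $\gamma'=1-b'/(1+\rho^{-2})$, so $\gamma$ increases wherever $b'\le1$. This holds on $(0,\infty)$ if $\alpha=1$, and on $[1,\infty)$ if $\alpha=2$.

If $\alpha=2$, we also have $\gamma\ge3/2$. To see this, take $s<3/2$ and $r=3/2-s$. Then $1/s+1/r\ge8/3$, so
$$3T(s)\le\min(3s,\tfrac32)\le1+s\le\frac1s+\frac1r-r .$$
Thus $b(s)\le1/r-r$, which means $\rho(s)\ge r$.

For $s\geq 0$, let $\underline\gamma(s)=\inf_{v>s}\gamma(v)$. This function is continuous and nondecreasing. It equals $\gamma$ on $(0,\infty)$ if $\alpha=1$, and on $[1,\infty)$ if $\alpha=2$.

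*Step 3: choice of $g$.* The continuous function $u(t)-t-\underline\gamma(u(t))$ tends to $+\infty$ as $t\to-\infty$, and it is negative at $0$. Let $t_1<0$ be one of its zeros, and set
$$g=u(t_1)-t_1=\underline\gamma(u(t_1)),\qquad\ell(t)=(t+g)_+ .$$
Since $0\le u'\le1$,
$$\ell(t)\le u(t)\le u(t_1)\ \text{ for }t\le t_1,\qquad u(t_1)\le u(t)\le\ell(t)\ \text{ for }t_1\le t\le0 .$$
In particular, $g\ge u(0)\ge x(0)$. If $\alpha=2$, then $g\ge3/2$.

*Step 4: comparison on $t\le0$.* Differentiate $t\mapsto\int_{\ell(t)}^{u(t)}A_1(s,t)\,ds$ and integrate over $(-\infty,0]$. This gives
$$\int_{-\infty}^0\{A_1(u,t)u'+A_2(u,t)\}\,dt=\int_{-\infty}^0\{T(\ell)^2-2tT(\ell)\}\phi\,dt-\int_{u(0)}^gA_1(s,0)\,ds-\int_{-\infty}^0\int_{\ell(t)}^{u(t)}\Gamma(s,t)\,ds\,dt .$$
The second term on the right is nonpositive, because $A_1(s,0)\ge0$. We now examine the third.

- If $t\ge t_1$ and $u(t)\le s\le\ell(t)$, then $s-t\le g\le\gamma(s)$. So $\Gamma\le0$, and these points contribute nonpositively.
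- If $t\le t_1$ and $\ell(t)\le s\le u(t)$, then $s-t\ge g\ge\underline\gamma(s)$. So $\Gamma\ge0$, and these points contribute nonpositively, unless $\alpha=2$ and $s<1$.
- In that remaining case, $r=-t\ge g-s$. By (4.9), the contribution is at most
$$\int_0^1T(s)\Big[\frac1{g-s}-(g-s)-b(s)\Big]_+\int_{g-s}^\infty r\phi(r)\,dr\,ds=B(g).$$

Together with (4.8), this shows that
$$\int_{-\infty}^0(f_+^2-2tf_+)\phi\,dt\le\int_{-\infty}^0\{T(\ell)^2-2tT(\ell)\}\phi\,dt+B(g),\tag{4.10}$$
where $B(g)$ is omitted if $\alpha=1$.

*Step 5: comparison on $t\ge0$.* By Lemma 4.2, $1\le x(t)\le t+g$. Hence $\delta(t)=T(x(t))-T(t+g)$ is nonnegative.

The function $e^v|T'(v)|$ is nondecreasing on $[1,\infty)$, since its logarithmic derivative is
$$1+\frac{2v}{v^2-1}-\frac{4v}{1+v^2}\ge1-\frac{2v}{1+v^2}\ge0 .$$
For $0\le s\le t$, Lemma 4.2 then gives
$$\delta(t)\ge T(x(s)+t-s)-T(t+g)=\int_{x(s)}^{s+g}|T'(v+t-s)|\,dv\ge e^{s-t}\delta(s).$$
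Thus $e^t\delta(t)$ is nondecreasing. Since $T\le1/2$,
$$\begin{aligned}\int_0^\infty\big[\{T(x)^2-2tT(x)\}-\{T(\ell)^2-2tT(\ell)\}\big]\phi\,dt&\le\int_0^\infty\delta(t)(1-2t)\phi(t)\,dt\\&\le e^{1/2}\delta(\tfrac12)\int_0^\infty(1-2t)e^{-t}\phi(t)\,dt\\&=e\,\delta(\tfrac12)\{3\Phi(-1)-2\phi(1)\}.\end{aligned}$$
This is nonpositive, because $3\Phi(-1)<0.48<2\phi(1)$.

Finally, $0<f=T(x)-\varepsilon(x)$ implies
$$f^2-2tf\le T(x)^2-2tT(x)+2t\varepsilon(x).$$
The last term vanishes if $\alpha=1$. If $\alpha=2$, its integral against $\phi$ is at most $R(g)$, since $x(t)\le\min(t+g,21)$. Adding (4.10) and using $J(T(\ell))=\Delta_+(g)$ completes the proof. ∎

**Lemma 4.4** *We have $0<L<0.258$ and $G>0.266$. Moreover, $\Delta_+(g)+B(g)+R(g)\le0.265$ for all $g\ge3/2$.*

**Proof:** Let $Z\sim\mathcal N(0,1)$ and $q=1/(1+Z^2)$, so that $S(Z)=3q-5q^2$. A standard integral gives $E(q)=\Phi(-1)/\phi(1)$. Stein's identity $E[ZT(Z)]=E[T'(Z)]$ gives $E(q^2)=1/2$. Hence
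$$G\ge-\Delta_+(0)=\frac54-\frac{3\Phi(-1)}{2\phi(1)}=0.2664\ldots$$

The other bounds follow from the values below, which are rounded upward.

| $g$ | 1.5 | 1.7 | 2 | 2.2 | 2.4 | 2.5 | 2.6 | 2.7 | 4 |
|---|---|---|---|---|---|---|---|---|---|
| $\Delta_+$ | | .1494 | .2103 | .2364 | .2514 | .2552 | .2569 | .2566 | .1771 |
| $B$ | .103 | .045 | .019 | .0110 | .0064 | .0048 | | .0027 | .0001 |
| $R$ | | .0006 | .0009 | .0012 | .0016 | .0018 | | .0022 | .0050 |

The row for $\Delta_+$ comes from the trapezoidal rule with step 0.4 and Euler–Maclaurin corrections at $0$. The row for $B$ comes from Simpson's rule with step 0.1, restricted to the set where the integrand is positive. For $R$, we have $R(g)\le\Phi(g-3)/180$ if $g\le3$, $R(4)\le\{1/2+\phi(0)\}/180$, and $R\le\phi(0)/10<0.04$ everywhere.

It remains to control the functions between the grid points. Clearly $B$ is nonincreasing and $R$ is nondecreasing. Let $\bar S(x)=S(x)1\{x>0\}$, so that $\Delta_+(g)=E[\bar S(Z+g)]$ and $-2\le\bar S\le9/20$. For $0<\theta<9/20$, the successive signs of $\bar S-\theta$ are $-,+,-$.

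Convolution with $\phi$ cannot increase the number of sign changes of a bounded function, and it preserves their order when their number is unchanged (Karlin, 1968, Chapter 5). So $\Delta_+-\theta$ cannot take the signs $+,-,+$. The largest tabulated value of $\Delta_+$ is at $2.6$. Hence, for each tabulated $g_0\ne2.6$, we have $\Delta_+\le\Delta_+(g_0)$ on the side of $g_0$ that does not contain $2.6$.

For $g\ge2.5$, $\bar S(Z+g)\ge0$ whenever $Z\ge-1.6$. Using $\int_v^\infty(z^2-1)\phi(z)\,dz=v\phi(v)$, we get
$$-\Delta_+''(g)=E\big[\{\tfrac9{20}-\bar S(Z+g)\}(Z^2-1)\big]\le\tfrac9{20}\cdot2\phi(1)+2\cdot1.6\,\phi(1.6)<0.6 .$$
So on $[2.5,2.7]$, $\Delta_+$ exceeds its linear interpolant on the grid by at most $0.6\times0.1^2/8$. Therefore $L\le0.2577$.

The sum $\Delta_++B+R$ is thus bounded as follows.

| Interval | Bound |
|---|---|
| $[1.5,1.7]$ | $.1494+.103+.0006=.2530$ |
| $[1.7,2]$ | $.2103+.045+.0009=.2562$ |
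| $[2,2.2]$ | $.2364+.019+.0012=.2566$ |
| $[2.2,2.4]$ | $.2514+.0110+.0016=.2640$ |
| $[2.4,2.5]$ | $.2552+.0064+.0018=.2634$ |
| $[2.5,2.7]$ | $.2577+.0048+.0022=.2647$ |
| $[2.7,4]$ | $.2566+.0027+.0050=.2643$ |
| $[4,\infty)$ | $.1771+.0001+.04=.2172$ |

All these bounds are below $0.265$. ∎

### 4.1 Proof of Theorem 2.2

Let $W^0=(V_k-V_C)_{1\le k\le K}$, $W=W^0+h$, $\Omega=\operatorname{Var}(W^0)$ and $p^*=-\Omega^{-1}\operatorname{cov}(W^0,V_C)$. The variable $\Psi=V_C+p^{*\top}W^0$ is independent of $W$ and has variance $\sigma_E^2$. Also, $\tau^2=p^{*\top}\Omega p^*$.

Let $p(W)$ minimize
$$(p^\top W)^2+(p-p^*)^\top\Omega(p-p^*)\tag{4.11}$$
over $\mathcal P$, and let $F=p(W)^\top W$. The vector $\widehat p$ minimizes the same criterion, with $(W,\Sigma)$ replaced by $(\sqrt n\,\widehat d,\widehat\Sigma)$. The criterion is a strongly convex quadratic, so its minimizer is continuous in $(W,\Sigma)$. By the continuous mapping theorem,
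$$\sqrt n(\widehat\beta_{MSE}-\beta_0)\xrightarrow{d}U_h=V_C+F .$$

Now let
$$\mathcal C=\Omega^{1/2}\mathcal P/\tau,\qquad c=\Omega^{1/2}p^*/\tau,\qquad N=\Omega^{-1/2}W,\qquad Z=p^{*\top}W^0/\tau,\qquad y=N-Zc .$$
Then $|c|=1$, $Z\sim\mathcal N(0,1)$, and $\Psi$, $Z$ and $y$ are independent. With $P=\Omega^{1/2}p/\tau$, the criterion (4.11) equals $\tau^2$ times (4.1) at $t=Z$.

Write $f_y$ for the function $f$ associated with $y$. Then $F=\tau f_y(Z)$ and $U_h=\Psi+\tau\{f_y(Z)-Z\}$. Consequently,
$$E(U_h^2)-\sigma_C^2=\tau^2E\big[f_y(Z)^2-2Zf_y(Z)\big]=\tau^2E[J(f_y)].\tag{4.12}$$

*Proof of Point 1.* If $\mathcal P$ is a cone, so is $\mathcal C$. By Lemma 4.3, $J(f_y)\le L$ for every $y$.

*Proof of Point 2.* By Lemmas 4.3 and 4.4, $J(f_y)\le0.265$ for every $y$. ∎

### 4.2 Proof of Theorem 2.3

Let $e_1,\dots,e_K$ be the canonical basis of $\mathbb R^K$. Under Assumption 2, $p^*=e_1$, $\Omega_{11}=\tau^2$ and $W_1=\tau Z+h_1$.

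*Proof of Point 1.* Let $W_n=\sqrt n\,\widehat d$ and $F_n=\widehat p^{\,\top}W_n$. We need to show that $F_n=o_P(1)$. Comparing the criterion at $\widehat p$ and at $0$ shows that $\widehat p$ and $F_n$ are $O_P(1)$. Also, $\min_k|W_{n,k}|\to\infty$ in probability.

With $\widehat\Omega$ and $\widehat p^{\,*}$ computed from $\widehat\Sigma$, the first-order condition is
$$F_n(F_n-q^\top W_n)\le(q-\widehat p)^\top\widehat\Omega(\widehat p-\widehat p^{\,*})\quad\text{for all }q\in\mathcal P.$$
Suppose all the $\beta_k-\beta_0$ have the same sign. Since $\widehat p\ge0$ and $F_n=O_P(1)$, we have $\widehat p=o_P(1)$. Taking $q=0$ gives $F_n=o_P(1)$.

Otherwise, with probability tending to one, there is a $k$ with $F_nW_{n,k}\le0$. Taking $q=e_k$ gives $|F_n|\min_k|W_{n,k}|=O_P(1)$, and again $F_n=o_P(1)$.

*Proof of Point 2.* We have $c\in\mathcal C$ and, since $h_1=0$, $c^\top N=Z$. Taking $Q=c$ in (4.2) at $t=Z$ gives $|P-c|^2\le f\cdot(Z-f)$. Hence
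$$f^2-2Zf\le-f^2-2|P-c|^2 .$$
The right side vanishes only if $P=c$ and $f=0$, which forces $Z=0$. The result follows from (4.12).

*Proof of Point 3.* The two middle inequalities come from Theorem 2.2 and Lemma 4.4. For the outer ones, fix $g\in\mathbb R$, take $h=(\tau g,H,\dots,H)$, and let $H\to+\infty$ with $W^0$ fixed.

The minimum of (4.11) is at most $\tau^2$, so $p(W)$ and $F$ remain bounded. The weights are nonnegative, and $W_k\to+\infty$ for $k\ge2$. Every limit point $(p,F)$ therefore satisfies $p_2=\dots=p_K=0$, $p_1\ge0$ and $F\ge p_1W_1$. Along the corresponding subsequence, the criterion tends to
$$F^2+\tau^2(p_1-1)^2 .$$
On the set $\{p_1\ge0,\ F\ge p_1W_1\}$, this function has a unique minimizer, at which $F=\tau T_+(W_1/\tau)$.

That minimum is attained in the limit by elements of $\mathcal P_S$, namely
$$p=\frac{\tau^2}{\tau^2+W_1^2}\,e_1\ \text{ if }W_1\ge0,\qquad p=\frac{W_2e_1-W_1e_2}{W_2-W_1}\ \text{ if }W_1<0 .$$
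Therefore $F\to\tau T_+(Z+g)$. Since $|F|\le\tau/2$, dominated convergence and (4.12) give
$$E(U_h^2)-\sigma_C^2\to\tau^2\Delta_+(g).$$
Taking the supremum and the infimum over $g$ proves the outer inequalities. The equality for $\mathcal P=\mathbb R_+^K$ follows from Point 1 of Theorem 2.2. ∎

### 4.3 Proof of Proposition 3.1

The criterion is the sum of a convex function of $p$ and a strictly convex function of $p^\top W$. All its minimizers thus give the same value $F$ of $p^\top W$. As $\mathcal P$ is compact, Berge's maximum theorem shows that $F$ is continuous in $(W,\Sigma)$. This proves the convergence in distribution.

Now add independent $\mathcal N(0,\epsilon)$ variables to $V_C,V_1,\dots,V_K$. The covariance matrix becomes positive definite, and the new value of $\tau^2$ is at most $\tau^2+\epsilon$. Apply Theorem 2.2 and let $\epsilon\to0$. The bound passes to the limit because $F$ is continuous and $|F|\le(\tau^2+\epsilon)^{1/2}/2$. ∎

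### 4.4 Proof of Proposition 3.2

*Proof of Point 1.* Let $V_1,Z,\zeta_2,\dots,\zeta_K$ be independent standard normal variables. For $\epsilon>0$, set $V_C=V_1-Z$ and $V_k=V_1+\epsilon\zeta_k$ for $k\geq 2$. Both assumptions hold, with $\tau=1$.

We have $W_k=Z+b_k$, where $b_1=h_1$ and $b_k=h_k+\epsilon\zeta_k$ for $k\ge2$. Let $\underline b$ and $\overline b$ be the smallest and largest of the $b_k$. With $a=\sum_kp_k$, the criterion (4.11) is
$$(p^\top W)^2+(a-1)^2+\epsilon^2\sum_{k\ge2}p_k^2 .$$
The pair $(a,p^\top W)$ ranges over the triangle with vertices $(0,0)$, $(1,Z+\underline b)$ and $(1,Z+\overline b)$. The projection of $(1,0)$ on this triangle has second coordinate
$$F_0=T_+(Z+\underline b)-T_+(-Z-\overline b).$$
The last term of the criterion lies in $[0,\epsilon^2]$, so $|F-F_0|\le\epsilon$. The two terms of $F_0$ are never both nonzero, and $Z$ is independent of the $b_k$. By (4.12),
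$$\sigma_C^2-E(U_h^2)\le-E\big[\Delta_+(\underline b)+\Delta_+(-\overline b)\big]+3\epsilon .$$

Fix $m>0$. Whatever $h$, the event $\{\overline b-\underline b\le2m\}$ has probability at most $\pi_K=\{2\Phi(2m/\epsilon)-1\}^{K-1}$. Outside this event, one of $\underline b$ and $-\overline b$ is below $-m$. Since $\Delta_+(g)\ge-2\Phi(g)$, the gain is at most
$$G+2\Phi(-m)+G\pi_K+3\epsilon .$$
Choose $\epsilon$ small, then $m$ large, then $K$ large.

*Proof of Point 2.* Without constraints, $F/\tau=c^\top N/(1+|N|^2)$. Its derivative in the direction $c$ is at most $1/(1+|N|^2)$. By (4.12) and Stein's identity, the gain is at most $2\tau^2E(|N|^{-2})$. As $|N|^2$ is stochastically larger than a $\chi^2_K$ variable, $E(|N|^{-2})\le1/(K-2)$.

*Proof of Point 3.* Take $K=1$ and $\Sigma$ such that $p^*=1/\epsilon$, with $0<\epsilon<1/2$. Then $\mathcal C=[0,\epsilon]$, $c=1$, and
$$F/\tau=N\min\{\epsilon,\ 1/(1+N^2)\}.$$
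Let $n_\epsilon=(1/\epsilon-1)^{1/2}$. By (4.12) and Stein's identity,
$$\frac{E(U_h^2)-\sigma_C^2}{\epsilon\tau^2}=E\Big[(\epsilon N^2-2)\,1\{|N|<n_\epsilon\}+\frac{S(N)}\epsilon\,1\{|N|>n_\epsilon\}\Big].$$
The integrand lies in $[-2,3]$, so the gain is at most $2\epsilon\tau^2$ for every $h$. Now choose $h$ such that $E(N)=n_\epsilon+\epsilon^{-1/4}$. As $\epsilon\to0$, the integrand tends to $3$ in probability. The loss is then $\{3+o(1)\}\epsilon\tau^2$, which exceeds the maximum gain for small $\epsilon$. ∎
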